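\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Long-term Consistency of Noise-driven Reservoir Forecasts\\ without Hyperbolicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We drive a contracting, controllable, continuous-time reservoir with a bounded scalar observation of an ergodic system plus white noise, fit a readout by least squares, and keep the same noise level when the loop is closed. From every initial state, the autonomous run converges to exactly the distribution of states of the driven mode, and this is stable under mean square errors in the readout. We then give an explicit readout, computed from one finite time-series on a fixed sequence of linear reservoirs. For every ergodic system, its runs almost surely converge to the noisy observations in distribution and in entropy. If the observed system is Bernoulli, the runs also follow true trajectories over an infinite horizon, with limiting mean square error at most $2\sigma^2h$, where $\sigma$ is the noise level and $h$ the entropy. When $\sigma$ is chosen from the data, this error tends to zero precisely for Bernoulli observed systems. No smoothness, hyperbolicity, embedding or bound on the dimension is assumed.
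\end{abstract}

\section{Introduction}

A model learnt from measurements of a chaotic system loses the measured trajectory after a short time, however good the fit. Its value beyond that time lies in producing behaviour that the system could have produced, with the right frequencies. These long-run statistics are often called the climate. Reservoir computers frequently reproduce the climate although they are trained only to predict one step ahead \cite{JH,LHO}, and noise added during training is known to help \cite{Wikner}. They also sometimes drift away from the data or settle on a periodic orbit.

The classical justification for such models is an embedding theorem \cite{Takens,GHO}, which shows that an exact predictor exists. Manjunath, de Clercq and Steynberg \cite{MCS} stress that this is not enough. They ask for observables that do not depend on the system, for a readout that can be learnt, and for an autonomous run that survives errors in the readout and remains consistent with the system in the long term. Their causal embedding supplies the first two when the input is a full state or a sufficiently long delay vector. They leave open the case of a scalar observation fed sequentially. Their notion of global dissipativity confines the run to a compact set, but does not say that the run is close to the data or has its statistics.

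The known guarantees for the climate need strong hypotheses. Hart, Hook and Dawes \cite{HHD} and Louw and Ortega \cite{LO} assume a structurally stable system, an embedding, and a readout that is accurate in $C^1$. Park, Yang and Chandramoorthy \cite{PYC} use $C^1$ accuracy and shadowing by typical orbits. Some hypothesis of this kind is needed if the argument is to rest on accuracy alone: arbitrarily close to the full logistic map there are maps with entirely different statistics \cite{Thunberg}. Among stochastic models, Das \cite{Das} recovers the support of an ergodic measure from an injective observation, and recovers the measure itself under stochastic stability. Stability of probabilistic emulators is studied in \cite{Massy}, and errors in invariant statistics are bounded in \cite{ZHL} when the source is itself an ergodic diffusion.

In this work we remove the hypotheses on the system, at the price of a stochastic model. We add white noise of size $\sigma$ to the input of a contracting, controllable reservoir in continuous time. We fit the readout by least squares, and use \emph{the same noise level in the autonomous run}. For a bounded scalar observation of an ergodic system we prove the following.

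\begin{enumerate}
\item The least-squares readout reproduces the distribution of driven reservoir states exactly, from every initial state. For any other bounded readout, the error in this distribution is at most a constant times the square root of the excess mean square error. The constant does not depend on the system (Theorem~\ref{Thm_exact}).

\item Along fixed sequences of growing reservoirs, the runs converge to the noisy observations in distribution and in entropy. For Bernoulli systems they also follow true trajectories for all time in mean square, up to a limiting error $2\sigma^2h$. This holds for sufficiently accurate least-squares readouts (Theorem~\ref{Thm_univ}). It also holds almost surely for an explicit readout computed from a single finite time-series (Theorem~\ref{Thm_data}), which is our main result.

\item If $\sigma$ is also chosen from the time-series, the infinite-horizon error tends to zero for every Bernoulli observed system. No model of our kind achieves this for any other system (Theorem~\ref{Thm_sharp}).
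\end{enumerate}

The Bernoulli systems include the full logistic map with its absolutely continuous measure, and all mixing SRB measures of $C^2$ diffeomorphisms without zero Lyapunov exponents \cite{Led}. Among the latter are H\'enon attractors at Benedicks--Carleson parameters \cite{BY}. Neither the logistic nor the H\'enon example is structurally stable.

Two classical ideas carry the proofs. The first is Gy\"ongy's mimicking theorem \cite{Gyongy,BS}: replacing a drift by its conditional expectation preserves one-time distributions. The same principle underlies diffusion-based sampling \cite{Montanari}. The second is Ornstein's theorem that Bernoulli processes are finitely determined \cite{Ornstein,Shields}. The closest earlier result on the infinite horizon is due to Ornstein and Weiss \cite{OW90}, who showed that every finite-valued Bernoulli process can be estimated from a sample by concatenating observed blocks. They also proposed distances of this type for comparing chaotic systems \cite{OW91}. What is new here is that regression on a system-independent reservoir, run in closed loop, has this consistency for real-valued observations. The link is that the mean square of the readout controls the entropy of the run (Theorem~\ref{Thm_crit}). A readout that does not overfit therefore cannot lose entropy.

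\section{Running a Reservoir with Matched Noise}\label{Sec_setup}

Let $S$ be an ergodic measure-preserving map of a standard probability space $(W,\mu)$. Passing to the inverse-limit system, we assume that $S$ is invertible. Given a measurable $\theta:W\times[0,1)\to[-1,1]$ and a point $w$ with law $\mu$, the \emph{signal} is
$$u_{j+s}=\theta(S^jw,s),\qquad j\in\mathbb{Z},\quad 0\le s<1.$$
The signal is \emph{sampled} if $\theta$ does not depend on $s$. This is the usual time-series $u_j=\theta(S^jw)$, with each value held for one unit of time. A continuously observed flow corresponds to $S=S_1$ and $\theta(w,s)=\theta_0(S_sw)$.

The \emph{observed system} is the shift on the blocks $U_j=\theta(S^jw,\cdot)\in L^2[0,1]$, and $h$ is its Kolmogorov--Sinai entropy. We call a system \emph{Bernoulli} if it is isomorphic to the shift on an i.i.d.\ sequence, possibly trivial or of infinite entropy. The word ``stationary'' always refers to integer time shifts. For a stationary process $a$ we write $\|a\|^2=\E\int_0^1a_t^2\,dt$.

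A \emph{reservoir} is a driven system on $\R^N$,
\begin{equation}\label{eq_res}
dx_t=f(x_t)\,dt+b\,dY_t,
\end{equation}
where $Y$ is the integrated scalar input, $b\in\R^N$, and $f$ is $C^1$ with bounded derivative and $f(0)=0$. We require two conditions.
\begin{itemize}
\item[(R1)] For some inner product and some $\gamma>0$, $\ \langle f(x)-f(x'),x-x'\rangle\le-\gamma|x-x'|^2$ for all $x,x'$.
\item[(R2)] With $J=Df(0)$, the vectors $b,Jb,\ldots,J^{N-1}b$ span $\R^N$.
\end{itemize}
Condition (R1) gives the unique solution (echo state) property. Condition (R2) is Kalman's controllability condition at the rest state.

\medskip\noindent{\bf Examples of reservoirs.} The recurrent network $f(x)=-x+A\,\overline{\tanh}(x)$, with $\tanh$ applied to each component, satisfies (R1) when $\|A\|<1$. It satisfies (R2) for almost every $(A,b)$.

The \emph{Laguerre reservoir}, which goes back to Wiener \cite{Wiener}, has $f(x)=\Lambda x$ and $b=\sqrt2(1,\ldots,1)^{\top}$. Here $\Lambda$ has entries $-1$ on the diagonal, $-2$ below it and $0$ above it. All eigenvalues are $-1$, so (R1) holds for a suitable inner product. The components of $\ell(t)=e^{\Lambda t}b$ are
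\begin{equation}\label{eq_lag}
\ell_i(t)=\sqrt2\,e^{-t}\sum_{j=0}^i\binom ij\frac{(-2t)^j}{j!},\qquad 0\le i<N.
\end{equation}
They are orthonormal in $L^2(0,\infty)$ because $\Lambda+\Lambda^\top=-bb^\top$, and this also gives (R2).

\medskip\noindent{\bf The driven mode.} Fix $\sigma>0$. All our inputs have the form
\begin{equation}\label{eq_input}
dY_t=a_t\,dt+\sigma\,dB_t,\qquad |a_t|\le1,
\end{equation}
with $Y_0=0$, $B$ a Brownian motion and $a$ adapted. By It\^o's formula and (R1), there is a $K$ depending only on the reservoir and $\sigma$ such that
\begin{equation}\label{eq_mom}
\E\big[|x_t|^2\,\big|\,x_0\big]\le e^{-\gamma t}|x_0|^2+K^2.
\end{equation}
In the driven mode $a=u$, and $B$ is two-sided and independent of $w$. For a sampled signal, $Y_{j+1}-Y_j$ is thus $u_j$ plus Gaussian noise of variance $\sigma^2$. Let $\F_t$ be generated by the increments of $Y$ up to time $t$. By (R1) and \eqref{eq_mom}, the solutions of \eqref{eq_res} started at $0$ in the remote past converge to a stationary solution $x_t$, which is $\F_t$-measurable. Let $\pi$ be the law of $x_0$.

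A \emph{readout} is a Borel function $\Gamma:\R\times\R^N\to[-1,1]$ of period one in $t$, so it may depend on the phase within the sampling interval. Its risk in the driven mode is $R(\Gamma)=\|u-\Gamma(\cdot,x)\|^2$. The risk is minimized by the \emph{least-squares readout}
$$\Gamma^*(t,y)=\E[u_t\mid x_t=y].$$
For a continuously observed flow, $\Gamma^*$ does not depend on $t$. We measure the learning error by
$$\delta(\Gamma)^2:=R(\Gamma)-R(\Gamma^*)=\|\Gamma(\cdot,x)-\Gamma^*(\cdot,x)\|^2 .$$
The best predictor with unlimited memory is $\hat u_t=\E[u_t\mid\F_t]$, of which we take a predictable version. Its error $e(\sigma)=\|u-\hat u\|^2$ is small when the noise is small. Lemmas~\ref{Lem_e}--\ref{Lem_univ} are proved in the Appendix.

\begin{Lemma}\label{Lem_e}
For every signal, $e(\sigma)\le2\sigma^2h$, and $e(\sigma)\to0$ as $\sigma\to0$ even if $h=\infty$. For a sampled signal, also $e(\sigma)\le\sigma^2\log(1+\sigma^{-2})$.
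\end{Lemma}

\noindent{\bf The autonomous run.} Given a readout, we close the loop by coupling \eqref{eq_res} to
\begin{equation}\label{eq_auto}
dY_t=v_t\,dt+\sigma\,dB_t,\qquad v_t=\Gamma(t,x_t).
\end{equation}
The process $v$ is the \emph{forecast}. By Girsanov's theorem, a weak solution exists for every initial law and is unique in law. Its states at integer times form a Markov chain, whose kernel we denote by $P_\Gamma$.

We use three standard facts \cite[Chapters 6 and 7]{LS}. Write $\KL$ for relative entropy and $\lambda_L$ for the law of $\sigma B$ on $[0,L]$, and let $Y$ be as in \eqref{eq_input}.
\begin{itemize}
\item[(G1)] Let $x$ solve \eqref{eq_res}, with $x_0$ known at time $0$. The relative entropy of the law of $(x_0,Y_{[0,L]})$, with respect to its law in the autonomous run of $\Gamma$ with the same initial distribution, is at most
$\frac1{2\sigma^2}\E\int_0^L(a_t-\Gamma(t,x_t))^2dt$.
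\item[(G2)] The law of $Y_{[0,L]}$ has a density $\rho>0$ with respect to $\lambda_L$. Both $\int\rho^2d\lambda_L$ and $\int\rho^{-1}d\lambda_L$ are at most $e^{L/\sigma^2}$, and
$$\int\rho\log\rho\,d\lambda_L=\frac1{2\sigma^2}\int_0^L\E\big(\E[a_t\mid Y_{[0,t]}]\big)^2dt.$$
\item[(G3)] In the driven mode, $dY_t=\hat u_t\,dt+\sigma\,d\widetilde B_t$, where the innovation $\widetilde B$ is an $(\F_t)$-Brownian motion.
\end{itemize}
The two bounds in (G2) hold because, under $\lambda_L$, $\rho$ is the stochastic exponential of a martingale with quadratic variation at most $L/\sigma^2$.

\section{Global Dissipativity and the Exact Climate}

For a signed measure $\nu$ on $\R^N$ put $\|\nu\|_V=\int(1+|x|)\,d|\nu|$. This norm dominates total variation. The following form of global dissipativity is uniform over all readouts.

\begin{Lemma}\label{Lem_harris}
There are $C,c>0$, depending only on the reservoir and $\sigma$, such that
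$$\|(\nu-\nu')P_\Gamma^n\|_V\le Ce^{-cn}\|\nu-\nu'\|_V$$
for every readout $\Gamma$, every $n\geq 0$, and all probability measures $\nu,\nu'$ with finite first moments.
\end{Lemma}

Thus the run has a single climate. The next theorem shows that it is the right one.

\begin{Theorem}{\bf (Exact Climate Theorem.)}\label{Thm_exact}
For every reservoir and $\sigma>0$ there are $C,c>0$ such that the following hold for every signal and every readout $\Gamma$.
\begin{itemize}
\item[(i)] $P_\Gamma$ has a unique invariant probability $\pi_\Gamma$, and $\|P^n_\Gamma(x,\cdot)-\pi_\Gamma\|_V\le C(1+|x|)e^{-cn}$ for all $x$.
\item[(ii)] $\pi_{\Gamma^*}=\pi$. In the run of $\Gamma^*$ started from $\pi$, the state $x_t$ has the same law as in the driven mode for every $t\ge0$.
\item[(iii)] $\|\pi_\Gamma-\pi\|_V\le C\,\delta(\Gamma)$.
\end{itemize}
\end{Theorem}

\noindent{\bf Proof.} Part (i) follows from Lemma~\ref{Lem_harris} and the contraction principle, since \eqref{eq_mom} gives $\int|x|^2d\pi_\Gamma\le K^2$.

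For (ii) we use the mimicking theorem in the form \cite[Corollary 3.7]{BS}, which allows degenerate noise. Let $X$ be an It\^o process whose drift $\beta_t$ and diffusion matrix $\alpha_t$ satisfy $\E\int_0^t(|\beta_s|+|\alpha_s|)\,ds<\infty$ for all $t$. The theorem states that the equation with drift $\E[\beta_t\mid X_t=\cdot\,]$ and diffusion matrix $\E[\alpha_t\mid X_t=\cdot\,]$ has a weak solution with the same one-time laws as $X$.

Apply this to the driven state. We obtain a process with the one-time laws of the driven mode, with drift $f+b\,\Gamma^*$ and diffusion matrix $\sigma^2bb^\top$. Its martingale part is $\sigma b$ times a scalar Brownian motion, by L\'evy's characterization. It is therefore an autonomous run of $\Gamma^*$, and such a run is unique in law. Since $x_0$ and $x_1$ both have law $\pi$ in the driven mode, $\pi P_{\Gamma^*}=\pi$. Now use (i).

For (iii), apply (G1) to the run of $\Gamma^*$ started from $\pi$. By (ii), the expectation in (G1) can be computed in the driven mode. As $x_1$ is a function of $(x_0,Y_{[0,1]})$, we get
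$$\KL(\pi\,\|\,\pi P_\Gamma)\le\delta(\Gamma)^2/(2\sigma^2).$$
For densities $p,q$ we have $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$ and $\int(\sqrt p-\sqrt q)^2\le\KL(p\|q)$. The second moments of $\pi$ and $\pi P_\Gamma$ are at most $2K^2$. The Cauchy--Schwarz inequality then gives $\|\pi-\pi P_\Gamma\|_V\le C'\delta(\Gamma)$. Finally, apply Lemma~\ref{Lem_harris} to each term of
$$\pi-\pi_\Gamma=\sum_{n\ge0}(\pi-\pi P_\Gamma)P_\Gamma^n.\qquad\blacksquare$$

Part (iii) asks only for a small error in the quantity that regression minimizes. Apart from $|\Gamma|\le1$, it needs no pointwise control of $\Gamma$ and no control of its derivatives.

The run started from $\pi_\Gamma$ extends to a two-sided \emph{stationary run}. We denote its input blocks by $Z_j=(Y_{j+s}-Y_j)_{0\le s\le1}$, and use the same notation in the driven mode. By (i) and the Markov property, the sequence $(x_j,Z_j)$ of a stationary run is absolutely regular ($\beta$-mixing). In particular it is mixing.

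\section{Long-term Consistency through Universal Observables}

Theorem~\ref{Thm_exact} concerns the state at one time. Even correct statistics on long windows would not exclude a model that repeats one long periodic pattern. To compare entire trajectories, we put, for stationary processes $v$ and $u$,
$$D(v,u)=\inf\|v-u\|,$$
where the infimum is over all jointly stationary couplings. This is the mean square version \cite{GNS} of Ornstein's distance, and it satisfies the triangle inequality. For finite-valued sequences, Ornstein's distance $\bar d$ is the infimum over such couplings of the probability of disagreement at time $0$.

\medskip\noindent{\bf What $D$ measures.} Suppose that the forecast of a stationary run has $D(v,u)<\varepsilon$. Then, from any initial reservoir state and with probability one, there is a point $w$ such that
$$\lim_{L\to\infty}\frac1L\int_0^L\big(v_t-u_t(w)\big)^2dt<\varepsilon^2.$$
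The point can be taken from any prescribed invariant set of full measure, so the true trajectory is a typical one. For the stationary run, this is Birkhoff's theorem applied to a suitable ergodic component of a coupling. The event is shift-invariant, so Theorem~\ref{Thm_exact}(i) transfers it to every initial state. The point $w$ depends on the whole run, and there is no conflict with sensitive dependence on initial conditions.

We need three results of Ornstein's theory \cite{Ornstein,Shields}.
\begin{itemize}
\item[(O1)] Factors and products of Bernoulli systems are Bernoulli. So is a system generated by an increasing sequence of Bernoulli factors.
\item[(O2)] If ergodic processes on a fixed finite alphabet converge to a Bernoulli process in finite-dimensional distributions and in entropy, then they converge in $\bar d$.
\item[(O3)] Finite-valued absolutely regular processes are Bernoulli, and so are $\bar d$-limits of finite-valued Bernoulli processes.
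\end{itemize}

For a finite Borel partition $\cP$ of $C[0,1]$, let $h(Y,\cP)$ be the entropy rate of the labels $\cP(Z_j)$. Fix a signal and $\sigma$, and from now on let $Y$ be the input of the driven mode. Consider stationary runs $(Y^k,v^k)$ at noise level $\sigma$, possibly on different reservoirs. We call this sequence \emph{long-term consistent} if the following hold.
\begin{itemize}
\item[(C1)] For every $L$ and every Borel set $E$, $\Prob(Y^k_{[0,L]}\in E)\to\Prob(Y_{[0,L]}\in E)$. Also, $v^k\to\hat u$ in law in $L^2[0,L]$.
\item[(C2)] $h(Y^k,\cP)\to h(Y,\cP)$ for every $\cP$.
\item[(C3)] If the observed system is Bernoulli, then $D(v^k,\hat u)\to0$, and hence
$$\limsup_k D(v^k,u)^2\le e(\sigma)\le2\sigma^2h.$$
\end{itemize}
Given convergence in distribution, all of this follows from one scalar inequality.

\begin{Theorem}\label{Thm_crit}
Suppose that the finite-dimensional distributions of $Y^k$ converge to those of $Y$, and that
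\begin{equation}\label{eq_energy}
\limsup_k\|v^k\|\le\|\hat u\|.
\end{equation}
Then the sequence of runs is long-term consistent.
\end{Theorem}

\noindent{\bf Proof.} \emph{Step 1: the input.} By (G2), the densities of $Y^k_{[0,L]}$ are bounded in $L^2(\lambda_L)$. Bounded continuous functions of finitely many values of the path are dense in that space. Hence the densities converge weakly in $L^2(\lambda_L)$ to the density of $Y_{[0,L]}$. This gives the first part of (C1).

\emph{Step 2: the forecast.} Fix $\varepsilon>0$. Simple predictable processes are dense, so there is a stationary $\varphi$ with $|\varphi|\le1$ and $\|\hat u-\varphi\|<\varepsilon$ of the following form. For some integers $m$ and $L$, on each interval $(i/m,(i+1)/m]\subset(0,1]$ it equals a finite-valued function of the increments of $Y$ on $[-L,i/m]$. Let $\varphi^k$ be the same functional of $Y^k$. It is adapted, so $\E\int_0^1\varphi^k_tv^k_t\,dt=\E\int_0^1\varphi^k_t\,dY^k_t$. Thus
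$$\|v^k-\varphi^k\|^2=\|v^k\|^2-2\,\E\!\int_0^1\varphi^k_t\,dY^k_t+\|\varphi^k\|^2 .$$
By (G3), the same identity holds for $(\hat u,\varphi,Y)$. The last two terms are expectations of fixed functions in $L^2(\lambda_{L+1})$, so they converge by Step 1. With \eqref{eq_energy} we obtain
\begin{equation}\label{eq_phi}
\limsup_k\|v^k-\varphi^k\|\le\|\hat u-\varphi\|<\varepsilon .
\end{equation}
Since $\varphi^k\to\varphi$ in law on every bounded interval, (C1) follows.

\emph{Step 3: entropy.} Put
$$I(Y)=\lim_{L\to\infty}\frac1L\,\KL\big(\mathrm{law}(Y_{[0,L]})\,\|\,\lambda_L\big).$$
Define $I_\cQ(Y)$ in the same way after replacing each block by its label in a finite partition $\cQ$. The blocks are independent under $\lambda_L$, so these relative entropies are superadditive in $L$, and both limits are suprema. For fixed $L$, the quantized relative entropy increases to the unquantized one along an increasing generating sequence of partitions. Interchanging the suprema gives $I(Y)=\sup_\cQ I_\cQ(Y)$. Also, ignoring cells of $\lambda_1$-measure zero,
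\begin{equation}\label{eq_IQ}
I_\cQ(Y)=-h(Y,\cQ)-\sum_{q\in\cQ}\Prob(Z_0\in q)\log\lambda_1(q).
\end{equation}
The same statements hold for $Y^k$.

By (G2) and Jensen's inequality, $I(Y^k)\le\|v^k\|^2/(2\sigma^2)$. In the driven mode, $\E(\E[u_{j+s}\mid Y_{[0,j+s]}])^2\to\E\hat u_s^2$ as $j\to\infty$, by stationarity and martingale convergence. So (G2) gives $I(Y)=\|\hat u\|^2/(2\sigma^2)$. Therefore \eqref{eq_energy} implies $\limsup_kI(Y^k)\le I(Y)$.

Given $\cP$ and $\eta>0$, choose $\cQ$ refining $\cP$ with $I_\cQ(Y)\ge I(Y)-\eta$. Then $\limsup_kI_\cQ(Y^k)\le I_\cQ(Y)+\eta$. By \eqref{eq_IQ} and Step 1,
\begin{equation}\label{eq_fine}
\liminf_kh(Y^k,\cQ)\ge h(Y,\cQ)-\eta .
\end{equation}
We now pass from $\cQ$ back to $\cP$. The difference $h(\cdot,\cQ)-h(\cdot,\cP)$ is the limit of $\frac1LH(\cQ^L\mid\cP^L)$, where $\cQ^L$ and $\cP^L$ are the labels of $L$ consecutive blocks. By subadditivity this limit is an infimum, and each term converges by Step 1. Hence
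$$\limsup_k\big(h(Y^k,\cQ)-h(Y^k,\cP)\big)\le h(Y,\cQ)-h(Y,\cP).$$
Subtracting this from \eqref{eq_fine} gives $\liminf_kh(Y^k,\cP)\ge h(Y,\cP)-\eta$. Likewise $h(\cdot,\cP)=\inf_L\frac1LH(\cP^L)$ gives $\limsup_kh(Y^k,\cP)\le h(Y,\cP)$. As $\eta$ is arbitrary, (C2) holds.

\emph{Step 4: the infinite horizon.} Let the observed system be Bernoulli. The sequence $(Z_j)$ is a factor of its product with the i.i.d.\ Brownian blocks. By (O1), the process $\cP(Z_j)$ is Bernoulli for every $\cP$. By (C1), (C2) and (O2), its $\bar d$-distance $d_k$ from the $\cP$-labels of $Y^k$ tends to zero.

The restriction of $\varphi$ to $(0,1]$ is a finite-valued function of $Z_{-L},\ldots,Z_0$. For a fine enough $\cP$, it agrees with a function $\psi$ of their $\cP$-labels outside a set of arbitrarily small $\lambda_{L+1}$-measure. We may take $|\psi|\le1$. By (G2), the probability of this set is small uniformly in $k$. In view of \eqref{eq_phi}, we can thus arrange that $\|\hat u-\psi\|\le2\varepsilon$ and $\limsup_k\|v^k-\psi^k\|\le2\varepsilon$, where $\psi^k$ is the same functional of $Y^k$. An optimal coupling of the labels gives $D(\psi^k,\psi)^2\le4(L+1)d_k$. Hence $\limsup_kD(v^k,\hat u)\le4\varepsilon$. This proves (C3), since $D(\hat u,u)^2\le e(\sigma)$. $\blacksquare$

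\medskip
We call a sequence of reservoirs with driven states $x^k_t$ \emph{universal} if, for every signal and every $t$, the $\sigma$-fields generated by $x_t^k$ increase with $k$ and generate $\F_t$ up to null sets. The coordinates of these states are observables that together retain the whole noisy past, whatever the system.

\begin{Lemma}\label{Lem_univ}
The Laguerre reservoirs of sizes $1,2,\ldots$ form a universal sequence. With probability one, so do the networks formed by the first $k$ of the neurons
$$dx_i=(-x_i+\alpha_i\tanh x_i)\,dt+b_i\,dY,$$
where the pairs $(\alpha_i,b_i)$ are independent and uniform on $(-1,1)\times(0,1)$.
\end{Lemma}

\begin{Theorem}\label{Thm_univ}
Fix $\sigma>0$ and a universal sequence of reservoirs. There are tolerances $\varepsilon_k>0$ with the following property. For every signal and all readouts $\Gamma_k$ on these reservoirs with $\delta(\Gamma_k)\le\varepsilon_k$, the stationary runs are long-term consistent.
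\end{Theorem}

\noindent{\bf Proof.} Let $C_k$ be the constant of Theorem~\ref{Thm_exact} for the $k$th reservoir, and put $\varepsilon_k=1/(k(1+C_k))$. By martingale convergence and $\varepsilon_k\to0$, in the driven mode
$$\eta_k:=\|\hat u-\Gamma_k(\cdot,x^k)\|\to0 .$$
Compare the laws of $(x_0^k,Y_{[0,L]})$ in the driven mode and in the stationary run, for an integer $L$. The initial laws differ by at most $1/k$, by Theorem~\ref{Thm_exact}(iii). By (G3), (G1) and Pinsker's inequality, the two laws differ on every event by at most $1/k+\sqrt L\,\eta_k/(2\sigma)$. So the finite-dimensional distributions converge. Moreover, $\int_0^1\Gamma_k(t,x_t^k)^2dt$ is a function of $(x^k_0,Y_{[0,1]})$ bounded by $1$. Hence $\|v^k\|\to\|\hat u\|$, and Theorem~\ref{Thm_crit} applies. $\blacksquare$

\section{Forecasting from a Single Finite Time-series}

So far the risk has been computed from the law of the signal. We now suppose that the signal is sampled, and that we know only $u_0,\ldots,u_{n-1}$, where $n\ge2$. In this section $|\cdot|$ is the Euclidean norm. The model is built as follows.

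\begin{enumerate}
\item Take the Laguerre reservoir of size $N=\lceil(\log n)^{1/3}\rceil$.
\item Extend the data periodically to a held signal $u^{\rm per}$, and drive the reservoir with it, without noise. This gives the states $m_t=\int_{-\infty}^t\ell(t-s)u^{\rm per}_s\,ds$.
\item For $0\le t<1$ put
\begin{equation}\label{eq_kernel}
\Gamma_n(t,x)=\frac{\sum_{j=0}^{n-1}u_j\exp\big(-|x-m_{j+t}|^2/2\sigma^2\big)}{\sum_{j=0}^{n-1}\exp\big(-|x-m_{j+t}|^2/2\sigma^2\big)},
\end{equation}
and run \eqref{eq_auto} with this readout.
\end{enumerate}

Formula \eqref{eq_kernel} is Gaussian kernel regression, a smooth form of Lorenz's method of analogues \cite{Lorenz}. What matters is that the bandwidth equals the noise level of the run.

\begin{Theorem}{\bf (Long-term Consistency Theorem.)}\label{Thm_data}
Fix $\sigma>0$.
\begin{itemize}
\item[(i)] For any data in $[-1,1]$, the invariant law of the run of $\Gamma_n$ is the Gaussian mixture $\frac1n\sum_{j<n}\mathcal N(m_j,\sigma^2I)$.
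\item[(ii)] Let $(W,\mu,S)$ be ergodic, let $\theta:W\to[-1,1]$ be measurable, and let $u_j=\theta(S^jw)$. For $\mu$-almost every $w$, the stationary runs $(Y^n,v^n)$ of the readouts $\Gamma_n$ are long-term consistent. In particular, if the observed system is Bernoulli, then
$$\limsup_{n\to\infty}D(v^n,u)^2\le2\sigma^2h .$$
\end{itemize}
\end{Theorem}

\noindent{\bf Proof.} The periodic data, shifted by a uniformly random $j\in\{0,\ldots,n-1\}$, form a signal in the sense of Section~\ref{Sec_setup}. Its driven state is $m_{j+t}+\sigma z_t$, where $z_t=\int_{-\infty}^t\ell(t-s)\,dB_s$ is a standard Gaussian vector independent of $j$. By Bayes' formula, $\Gamma_n$ is exactly the least-squares readout of this signal. So (i) follows from Theorem~\ref{Thm_exact}(ii). For (ii) we check the two hypotheses of Theorem~\ref{Thm_crit}.

\emph{Step 1: distributions.} By \eqref{eq_lag},
$$M:=\int_0^\infty(1+t)|\ell(t)|\,dt\le\sqrt2\sum_{i<N}(i+2)3^i=e^{O(N)}.$$
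Let $\bar m_t=\int_{-\infty}^t\ell(t-s)u_s\,ds$ be the response to the true signal. Then $|m_t|,|\bar m_t|\le M$, and $|m_t-\bar m_t|\le2\int_t^\infty|\ell|$ for $0\le t<n$. Hence
\begin{equation}\label{eq_wrap}
\sum_{j<n}|m_j-\bar m_j|\le2M,\qquad\int_0^n|m_t-\bar m_t|\,dt\le2M .
\end{equation}
Write $\langle\chi,Y\rangle=\int_{-\infty}^0\chi(-s)\,dY_s$. In a stationary run, the coordinates of $x_0$ are $\langle\ell_i,Y^n\rangle$. By (i), \eqref{eq_wrap} and Birkhoff's theorem, for almost every $w$ and every fixed $r$ the law of $(\langle\ell_i,Y^n\rangle)_{i<r}$ converges to that of $(\langle\ell_i,Y\rangle)_{i<r}$.

The span of all the $\ell_i$ is dense in $L^1\cap L^2(0,\infty)$. Indeed, if a function in the dual space $L^\infty+L^2$ annihilates every $t^ie^{-t}$, then its Laplace transform vanishes near $1$, so the function is zero. Every input of the form \eqref{eq_input} satisfies $\E|\langle\chi,Y\rangle|\le\|\chi\|_{L^1}+\sigma\|\chi\|_{L^2}$. Approximating indicators of intervals, we conclude that the finite-dimensional distributions of $Y^n$ converge to those of $Y$.

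\emph{Step 2: reduction to the training error.} Let $\E_w$ denote expectation over the noise with $w$ fixed. The risk of $\Gamma_n$ for the periodic signal is
$$r_n=\frac1n\int_0^n\E_w\big(u_t-\Gamma_n(t,m_t+\sigma z_t)\big)^2dt .$$
By Theorem~\ref{Thm_exact}(ii), $\|v^n\|$ can be computed in the driven mode of that signal, where $\Gamma_n$ is an orthogonal projection. Therefore
$$\|v^n\|^2=\frac1n\sum_{j<n}u_j^2-r_n .$$
The average tends to $\|u\|^2$ almost surely, and $\|\hat u\|^2=\|u\|^2-e(\sigma)$. So \eqref{eq_energy} follows once we show that $\Gamma_n$ does not overfit:
\begin{equation}\label{eq_overfit}
\liminf_nr_n\ge e(\sigma)\quad\text{for almost every }w .
\end{equation}

\emph{Step 3: a finite class of readouts.} Take covariances in $j$ with respect to the normalized weights in \eqref{eq_kernel}. Then
$$\nabla_x\Gamma_n=\sigma^{-2}\,\mathrm{Cov}(u_j,m_{j+t}),\qquad
\partial_t\Gamma_n=\sigma^{-2}\,\mathrm{Cov}\big(u_j,\langle x-m_{j+t},\Lambda m_{j+t}+bu_j\rangle\big).$$
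Thus $\Gamma_n$ is $(M/\sigma^2)$-Lipschitz in $x$. Let $\Omega=[-M-\sigma N,M+\sigma N]^N$. On $[0,1)\times\Omega$, all first derivatives are bounded by $e^{O(N)}$, whatever the data. Here and below the implied constants depend only on $\sigma$.

Divide $[0,1)\times\Omega$ into $e^{O(N^2)}$ boxes, on each of which $\Gamma_n$ varies by at most $1/N$. Let $\cG_N$ be the set of readouts that vanish outside $\Omega$ and equal a multiple of $1/N$ on each box. This set does not depend on the data. It contains a function within $2/N$ of $\Gamma_n$ on $[0,1)\times\Omega$, and
$$\log|\cG_N|\le e^{O(N^2)}=n^{o(1)} .$$
Let $x_t=\bar m_t+\sigma z_t$ be the driven state of the true signal. Given $w$, it lies outside $\Omega$ with probability at most $\Prob(|z_t|>N)\le1/N$. By \eqref{eq_wrap}, replacing $m_t$ by $\bar m_t$ changes $r_n$ by at most $8M^2/(\sigma^2n)$, which tends to zero. Hence
\begin{equation}\label{eq_class}
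r_n\ge\frac1n\,\E_w\min_{g\in\cG_N}\int_0^n\big(u_t-g(t,x_t)\big)^2dt-o(1).
\end{equation}

\emph{Step 4: no member of the class beats $\hat u$.} Fix $g\in\cG_N$ and put $H_t=\hat u_t-g(t,x_t)$. This process is $(\F_t)$-predictable and $|H_t|\le2$. By (G3), $(u_t-\hat u_t)\,dt=\sigma(d\widetilde B_t-dB_t)$. Expanding the square and dropping $H_t^2$, we get
\begin{equation}\label{eq_mart}
\int_0^n\big(u_t-g(t,x_t)\big)^2dt\ge\int_0^n(u_t-\hat u_t)^2dt+2\sigma\Big(\int_0^nH\,d\widetilde B-\int_0^nH\,dB\Big).
\end{equation}
Consider the joint law of $w$ and $B$. The first stochastic integral is a martingale for $(\F_t)$. The second is a martingale for the filtration generated by $w$ and the past of $B$. Each has quadratic variation at most $4n$. Put
$$\Xi_n=\frac1n\max_{g\in\cG_N}\Big(\Big|\int_0^nH\,d\widetilde B\Big|+\Big|\int_0^nH\,dB\Big|\Big).$$
The exponential martingale inequality gives $\Prob(\Xi_n>\varepsilon)\le4|\cG_N|e^{-n\varepsilon^2/32}$ for all $\varepsilon>0$. It follows that $\sum_n\E(\Xi_n-\varepsilon)^+<\infty$ for every $\varepsilon>0$. So $\E_w\Xi_n\to0$ for almost every $w$.

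By \eqref{eq_class} and \eqref{eq_mart},
$$r_n\ge\frac1n\,\E_w\!\int_0^n(u_t-\hat u_t)^2dt-2\sigma\,\E_w\Xi_n-o(1).$$
The first term is a Birkhoff average for $S$, and converges to $e(\sigma)$ almost surely. This proves \eqref{eq_overfit}. $\blacksquare$

\medskip
Step 4 uses no mixing of the system, because the innovation is a Brownian motion for every signal. This is why one growth rate of the reservoir serves all ergodic systems, and why no delay length has to be known.

\section{Removing the Noise Floor}

The remaining error $2\sigma^2h$ can be removed by letting the data choose $\sigma$, using a comparison rule in the manner of Lepski \cite{Lepski}. Put $\sigma_i=2^{-i}$ and $c_i=\sigma_i\sqrt{\log(1+\sigma_i^{-2})}$ for $i\ge1$. The numbers $c_i$ decrease to zero. Let $v^{n,i}$ be the stationary forecast of \eqref{eq_kernel} at noise level $\sigma_i$. Let $i(n)$ be the largest $i\le n$ such that
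$$D(v^{n,i},v^{n,j})\le3c_j\qquad\text{for all }1\le j\le i .$$
The value $i=1$ always qualifies. The rule compares models only with one another, so it depends on $u_0,\ldots,u_{n-1}$ alone.

\begin{Theorem}\label{Thm_sharp}
\begin{itemize}
\item[(i)] If the signal is sampled and the observed system is Bernoulli, then $D(v^{n,i(n)},u)\to0$ for almost every $w$.
\item[(ii)] If the observed system is not Bernoulli, there is a $c>0$ such that $D(v,u)\ge c$ for the stationary forecast $v$ of every reservoir, every readout and every $\sigma>0$.
\item[(iii)] Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the closed span of the eigenfunctions of $S$ with eigenvalue different from $1$. Then every stationary forecast satisfies
$$D(v,u)^2\ge\int_0^1\|\Pi\theta(\cdot,s)\|^2_{L^2(\mu)}\,ds.$$
\end{itemize}
\end{Theorem}

\noindent{\bf Proof.} (i) By Theorem~\ref{Thm_data} and Lemma~\ref{Lem_e}, almost surely $\limsup_nD(v^{n,j},u)\le c_j$ for every $j$. So every fixed $i$ passes the test for all large $n$, and $i(n)\to\infty$. For each $j$, the triangle inequality then gives $\limsup_nD(v^{n,i(n)},u)\le4c_j$.

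(ii) This is a direct consequence of Ornstein's theory. Suppose that $D(v^k,u)\to0$ for some forecasts $v^k$. Let $\cP$ be a finite partition of $L^2[0,1]$ whose boundaries are null for the law of $U_0$. In a coupling, the labels of $U_0$ and of $v^k|_{[0,1]}$ can differ only if these blocks are at least $\eta$ apart, or if $U_0$ is within $\eta$ of a boundary. Letting $k\to\infty$ and then $\eta\to0$ shows that the label processes converge in $\bar d$. Those of $v^k$ are absolutely regular, so $\cP(U_j)$ is Bernoulli by (O3). There is an increasing generating sequence of such partitions. By (O1), the observed system is Bernoulli.

(iii) Lift a given coupling to a coupling with $(W,\mu,S)$. The run is mixing, so $v_s$ is orthogonal to every eigenfunction with eigenvalue different from $1$. Hence $\E(u_s-v_s)^2\ge\|\Pi\theta(\cdot,s)\|^2_{L^2(\mu)}$ for almost every $s$. $\blacksquare$

\medskip\noindent{\bf Systems with a rotation factor.} The double pendulum is treated in \cite{MCS} as the product of a Bernoulli shift and a rotation of the circle. For such a product, (iii) shows that the power in the nonzero spectral lines of the observation is an error that no forecast of our kind can remove: the run cannot keep the phase forever.

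Properties (C1) and (C2) still hold, and they give more than the climate. Finite-valued factors of the product of a Bernoulli system and an irrational rotation are loosely Bernoulli. For such processes, (O2) holds with $\bar d$ replaced by Feldman's distance $\bar f$ \cite{Feldman,ORW}. Hence the labels $\cP(Z_j)$ of the runs in Theorems~\ref{Thm_univ} and~\ref{Thm_data} converge in $\bar f$ to those of the noisy observations. That is, the two sequences can be matched for all time after deleting a vanishing fraction of their terms.

\section{Conclusions}

When the noise of the autonomous run matches the noise used in training, the distribution of driven states is invariant under the least-squares model. This identity takes the place of structural stability. With observables that retain the noisy past, it leads to one procedure that learns the distribution and entropy of the noisy observations of every ergodic system from a scalar time-series. For every Bernoulli system, the same procedure is consistent over an infinite horizon.

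The results have limits. The models are stochastic and run in continuous time, and nothing is claimed for the run with the noise switched off. The constants of Theorem~\ref{Thm_exact} depend on the reservoir and on $\sigma$, and may be very large. Theorems~\ref{Thm_univ}--\ref{Thm_sharp} give no rate of convergence, and the rule for choosing $\sigma$ is not designed to be computationally efficient. Rates for systems with exponential mixing, and an analogue of Theorem~\ref{Thm_data} for fully connected random networks with linear readouts, are natural next questions.

\section{Appendix: Proofs of the Lemmas}

\noindent{\bf Proof of Lemma~\ref{Lem_e}.} Restrict all processes to $[0,L]$, with $L$ an integer, and write $\mathcal I$ for mutual information. Duncan's theorem \cite{Duncan} states that
$$2\sigma^2\,\mathcal I(u;Y)=\int_0^L\E\big(u_t-\E[u_t\mid Y_{[0,t]}]\big)^2dt,$$
and the right side is at least $L\,e(\sigma)$. Let $u'$ be a signal whose blocks $U'_j$ are a fixed finite-valued function of $U_j$. Then $\mathcal I(u;Y)=\mathcal I(u';Y)+\mathcal I(u;Y\mid u')$. The first term is at most $H(U'_0,\ldots,U'_{L-1})$. The second is at most the mean relative entropy between the Gaussian laws with drifts $u$ and $u'$, which is $L\|u-u'\|^2/(2\sigma^2)$. Letting $L\to\infty$ gives
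$$e(\sigma)\le2\sigma^2h'+\|u-u'\|^2,$$
where $h'\le h$ is the entropy rate of $(U'_j)$, which is finite. Since $\|u-u'\|$ can be made arbitrarily small, the first two claims follow.

For a sampled signal, the estimator $Y_s/(s+\sigma^2)$ of $u_s$ has mean square error at most $\sigma^2/(s+\sigma^2)$. Integrate over $0\le s<1$. $\blacksquare$

\medskip\noindent{\bf Proof of Lemma~\ref{Lem_harris}.} We use Harris' theorem in the following form \cite{HM,Hairer}. Let $P$ be a Markov kernel with $\int|y|\,P(x,dy)\le\kappa|x|+K$, where $\kappa<1$. Suppose that for some $R>2K/(1-\kappa)$ and $\eta>0$,
\begin{equation}\label{eq_overlap}
\sup_E\,|P(x,E)-P(x',E)|\le1-\eta\qquad\text{whenever }|x|,|x'|\le R .
\end{equation}
Then the estimate of the lemma holds for $P$, with constants depending only on $\kappa,K,R,\eta$.

By \eqref{eq_mom}, every $P_\Gamma^n$ with $n\ge1$ satisfies the first condition with $\kappa=e^{-\gamma/2}$. It also increases $\|\cdot\|_V$ by a factor of at most $1+K$. So it suffices to prove \eqref{eq_overlap} for $R=4K/(1-\kappa)$ and one power $P^n_\Gamma$, with $n$ and $\eta$ independent of $\Gamma$.

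First let $\Gamma=0$, so that $Y=\sigma B$. The map $(x_0,Y_{[0,1]})\mapsto x_1$ is $C^1$ for the uniform norm on paths. Its derivative at $(0,0)$ in the direction of a smooth path $y$ is $\int_0^1e^{J(1-s)}b\,y'(s)\,ds$. By (R2), this derivative is onto $\R^N$. Choose paths $y_1,\ldots,y_N$, orthonormal in the Cameron--Martin space, whose images form a basis. Write $Y=\sum_i\xi_iy_i+Y^\perp$, where $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $Y^\perp$.

By the inverse function theorem with parameters, there is an $r>0$ with the following property. If $|x_0|\le r$ and $\|Y^\perp\|_\infty\le r$, then $\xi\mapsto x_1$ maps a subset of the unit ball diffeomorphically onto $\{|x|<r\}$, with uniformly bounded Jacobian. The event $\|Y^\perp\|_\infty\le r$ has positive probability, as $Y^\perp$ is a centred continuous Gaussian process. So $P_0(x_0,\cdot)\ge\eta_0\,\omega$ for $|x_0|\le r$, where $\eta_0>0$ and $\omega$ is the uniform probability on $\{|x|<r\}$.

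Choose $n$ with $e^{-\gamma(n-1)}R\le r/2$. With zero input, $|x_0|\le R$ implies $|x_{n-1}|\le r/2$. By Gronwall's inequality, $|x_{n-1}|\le r$ whenever $Y$ is uniformly small on $[0,n-1]$, and this has positive probability. Hence $P_0^n(x,\cdot)\ge\eta_1\omega$ for $|x|\le R$, with $\eta_1>0$.

For a general readout, (G2) and the Cauchy--Schwarz inequality give
$$P_\Gamma^n(x,E)\ge e^{-n/\sigma^2}P_0^n(x,E)^2\ge e^{-n/\sigma^2}\eta_1^2\,\omega(E)^2\qquad(|x|\le R).$$
Either $E$ or its complement has $\omega$-measure at least $1/2$. This yields \eqref{eq_overlap} with $\eta=e^{-n/\sigma^2}\eta_1^2/4$. $\blacksquare$

\medskip\noindent{\bf Proof of Lemma~\ref{Lem_univ}.} In both cases each state contains the previous one, so the $\sigma$-fields increase. The path of $Y$ almost surely grows at most linearly. Therefore
$$F_t(p)=\int_{-\infty}^te^{-p(t-s)}dY_s=p\int_0^\infty e^{-pr}(Y_t-Y_{t-r})\,dr$$
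is analytic for $\mathrm{Re}\,p>0$, and determines the past increments by uniqueness of the Laplace transform. An injective Borel map between standard Borel spaces generates the Borel $\sigma$-field. So $\F_t$ is generated by the derivatives of $F_t$ at $p=1$, and also by its values at rational $p\in(0,2)$. By \eqref{eq_lag}, the Laguerre coordinates determine the derivatives, which settles the first case.

The neurons satisfy (R1) since $|\alpha_i|<1$. They satisfy (R2) almost surely, since the $\alpha_i$ are distinct and the $b_i$ are nonzero. Almost surely the pairs $(\alpha_i,b_i)$ are also dense in the rectangle. Given $p\in(0,2)$, take a subsequence along which they tend to $(1-p,0)$. Put $\Delta_t=x_{i,t}/b_i-F_t(p)$. The input cancels in the equation for $\Delta$, and $|\tanh y-y|\le y^2$ gives
$$\frac{d}{dt}|\Delta_t|\le-(1-|\alpha_i|)\,|\Delta_t|+|\alpha_i-1+p|\,|F_t(p)|+b_iF_t(p)^2 .$$
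Since $\sup_t\E F_t(p)^2<\infty$, integrating from $-\infty$ shows that $\E|\Delta_t|\to0$ along the subsequence. Hence $F_t(p)$ is measurable, up to null sets, with respect to the states of the neurons at time $t$. $\blacksquare$

\begin{thebibliography}{99}
\small
\bibitem{BY} M. Benedicks and L.-S. Young. Markov extensions and decay of correlations for certain H\'enon maps. \emph{Ast\'erisque} 261, 2000.
\bibitem{BS} G. Brunick and S. Shreve. Mimicking an It\^o process by a solution of a stochastic differential equation. \emph{Ann. Appl. Probab.} 23, 2013.
\bibitem{Das} S. Das. Reconstructing dynamical systems as zero-noise limits. arXiv:2407.16673.
\bibitem{Duncan} T. E. Duncan. On the calculation of mutual information. \emph{SIAM J. Appl. Math.} 19, 1970.
\bibitem{Feldman} J. Feldman. New $K$-automorphisms and a problem of Kakutani. \emph{Israel J. Math.} 24, 1976.
\bibitem{GNS} R. M. Gray, D. L. Neuhoff and P. C. Shields. A generalization of Ornstein's $\bar d$ distance with applications to information theory. \emph{Ann. Probab.} 3, 1975.
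\bibitem{GHO} L. Grigoryeva, A. Hart and J.-P. Ortega. Learning strange attractors with reservoir systems. \emph{Nonlinearity} 36, 2023.
\bibitem{Gyongy} I. Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields} 71, 1986.
\bibitem{Hairer} M. Hairer. \emph{Convergence of Markov Processes}. Lecture notes, 2010.
\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.
\bibitem{HHD} A. Hart, J. Hook and J. Dawes. Embedding and approximation theorems for echo state networks. \emph{Neural Networks} 128, 2020.
\bibitem{JH} H. Jaeger and H. Haas. Harnessing nonlinearity: predicting chaotic systems and saving energy in wireless communication. \emph{Science} 304, 2004.
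\bibitem{Led} F. Ledrappier. Propri\'et\'es ergodiques des mesures de Sina\"{\i}. \emph{Publ. Math. IH\'ES} 59, 1984.
\bibitem{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1991.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev. \emph{Statistics of Random Processes I}. Second edition, Springer, 2001.
\bibitem{Lorenz} E. N. Lorenz. Atmospheric predictability as revealed by naturally occurring analogues. \emph{J. Atmos. Sci.} 26, 1969.
\bibitem{LO} J. Louw and J.-P. Ortega. Learning the climate of dynamical systems with state-space systems. arXiv:2512.15530.
\bibitem{LHO} Z. Lu, B. R. Hunt and E. Ott. Attractor reconstruction by machine learning. \emph{Chaos} 28, 2018.
\bibitem{MCS} G. Manjunath, A. de Clercq and M. J. Steynberg. Universal set of observables for forecasting physical systems through causal embedding. arXiv:2105.10759.
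\bibitem{Massy} M. Massy, S. Shamekh, F. Falasca and M. Blanke. Stable probabilistic emulation of partially observed dynamical systems. arXiv:2611.09317.
\bibitem{Montanari} A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
\bibitem{Ornstein} D. S. Ornstein. \emph{Ergodic Theory, Randomness, and Dynamical Systems}. Yale University Press, 1974.
\bibitem{ORW} D. S. Ornstein, D. J. Rudolph and B. Weiss. Equivalence of measure preserving transformations. \emph{Mem. Amer. Math. Soc.} 37, no.~262, 1982.
\bibitem{OW90} D. S. Ornstein and B. Weiss. How sampling reveals a process. \emph{Ann. Probab.} 18, 1990.
\bibitem{OW91} D. S. Ornstein and B. Weiss. Statistical properties of chaotic systems. \emph{Bull. Amer. Math. Soc.} 24, 1991.
\bibitem{PYC} J. Park, N. Yang and N. Chandramoorthy. When are dynamical systems learned from time series data statistically accurate? arXiv:2411.06311.
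\bibitem{Shields} P. C. Shields. \emph{The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society, 1996.
\bibitem{Takens} F. Takens. Detecting strange attractors in turbulence. In \emph{Lecture Notes in Mathematics} 898. Springer, 1981.
\bibitem{Thunberg} H. Thunberg. Unfolding of chaotic unimodal maps and the parameter dependence of natural measures. \emph{Nonlinearity} 14, 2001.
\bibitem{Wiener} N. Wiener. \emph{Nonlinear Problems in Random Theory}. MIT Press, 1958.
\bibitem{Wikner} A. Wikner et al. Stabilizing machine learning prediction of dynamics: novel noise-inspired regularization tested with reservoir computing. \emph{Neural Networks} 170, 2024.
\bibitem{ZHL} H. Zhang, J. Harlim and X. Li. Error bounds of the invariant statistics in machine learning of ergodic It\^o diffusions. \emph{Physica D} 427, 2021.
\end{thebibliography}

\end{document}
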